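# The Exact Worst-Case Rate of DCA with Extrapolation on Convex Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The algorithm DCAe of Phan and Le Thi adds to DCA an extrapolation step, controlled by a test on the Bregman distance of a kernel $\phi$. We ask whether this step can make DCA slower. On convex problems DCA has error $O(1/N)$ after $N$ iterations, whatever the kernel. We prove that the worst-case error of DCAe has exact order $\omega(1/N)$ in dimension at least four, where $\omega$ is the modulus of continuity of $\nabla\phi$. For $\nu$-Hölder gradients the exact order is $N^{-\nu}$ in every dimension $n\ge3$, and $N^{-\max\{\nu,\,2\nu/(1+3\nu)\}}$ in the plane. The lower bounds hold for every constant extrapolation parameter in $(0,1)$, for the largest admissible parameter, and for the original line search. We also give planar convex problems on which DCA converges while DCAe is arbitrarily slow, or has a whole circle of limit points.

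## 1 Introduction

We study the algorithm DCAe of Phan and Le Thi [14] for the problem
$$\min_{x\in\mathbb R^n}F(x):=f(x)+g(x)-h(x),\tag{1.1}$$
under their standing hypotheses.

**Assumption 1.**

- (a) $f$ is $C^1$, the kernel $\phi$ is $C^1$ and strongly convex, and $L\phi-f$ and $l\phi+f$ are convex, where $L>0$ and $l\ge0$.
- (b) $g$ is proper, lower semicontinuous and convex.
- (c) $h$ is finite and convex.
- (d) $F^*:=\inf F>-\infty$.

Thus $F=G-H$ with the convex functions $G=L\phi+g$ and $H=L\phi-f+h$. DCA linearizes $H$ at the current iterate. DCAe linearizes the part $L\phi-f$ at an extrapolated point, and was clearly faster than DCA in the experiments of [14].

When $F$ is convex and $h$ is differentiable, DCA has an $O(1/N)$ guarantee that involves no Lipschitz constant of $\nabla\phi$. Guarantees of this kind are a main reason for using a kernel. *Does DCAe keep this guarantee, and if not, how much does it lose?*

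### 1.1 Related works

The $O(1/N)$ bound is due to Chen and Teboulle [8] for the Bregman proximal point method. See [6] for Bregman gradient methods and [11] for DCA.

The extrapolation test of DCAe extends the Euclidean condition of [17]. Tests of the same form appear in [12, 16, 18]. These works and [14] prove descent of a potential and criticality of limit points. Their whole-sequence convergence results use the Kurdyka–Łojasiewicz property and a locally Lipschitz $\nabla\phi$.

The closest negative results are the $\Omega(1/N)$ lower bounds of Dragomir, Taylor, d'Aspremont and Bolte [9], who construct a hard kernel, and of Aguirre and Ostrovskii [1] for the entropy. They rule out acceleration, but leave open whether extrapolation preserves the rate $1/N$. Bolte and Pauwels [7] give a nonconvergent mirror descent sequence, caused by the behavior of the kernel at the boundary of its domain. Our kernels are finite everywhere, and the method without extrapolation converges.

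We borrow three tools:

- the convex extension formula of Azagra, Le Gruyer and Mudarra [5];
- a curve built in the manner of Osgood [13], playing the role of Assouad's snowflake embedding [4];
- the counting of Macbeath regions [10] by means of their polars, as in Arya, da Fonseca and Mount [3].

### 1.2 Contribution

Let $W_n(\omega,N)$ be the supremum of $F(x^N)-F^*$ over all runs of DCAe on normalized convex problems in $\mathbb R^n$ whose gradients $\nabla\phi,\nabla h$ have modulus of continuity $\omega$ (Assumption 2 below). Define $t_N\in(0,1)$ by
$$t_N+\sqrt{t_N\,\omega(t_N)^3}=1/N.\tag{1.2}$$
Theorems 3.2, 3.4 and 4.3 show that
$$W_n(\omega,N)\asymp\omega(1/N)\quad(n\ge4),\qquad W_2(\omega,N)\asymp\omega(t_N),$$
with constants independent of $\omega$, $N$ and $n$. The first formula also holds for $n=3$ when $\omega(1/N)\log^2(N+1)\le1$. Two special cases follow.

| $\omega(t)$ for $t\le1$ | DCA | DCAe, $n=2$ | DCAe, larger $n$ |
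|---|---|---|---|
| $t^\nu$, $0<\nu\le1$ | $O(1/N)$ | $N^{-\max\{\nu,\,2\nu/(1+3\nu)\}}$ | $N^{-\nu}$ for $n\ge3$ |
| $\min\{Kt,1\}$, $K\ge1$ | $O(1/N)$ | $\min\{1,K^{1/4}N^{-1/2},K/N\}$ | $\min\{1,K/N\}$ for $n\ge4$ |

By the second row, even when $\nabla\phi$ is Lipschitz, DCAe can lose a factor equal to the Lipschitz constant. For $n\ge3$ the hard problem is simply the minimization of a linear function over a ball.

The main step is Theorem 4.1, which builds a kernel that makes DCAe follow a prescribed path. It also gives fixed instances with arbitrarily slow convergence, and with bounded nonconvergent iterates (Theorem 4.4).

### 1.3 Organization of the paper

Section 2 fixes notation and recalls an extension lemma. Section 3 describes the algorithm and proves the upper bounds. Section 4 constructs the hard instances, and Section 5 concludes.

## 2 Preliminaries

We write $B_r$ for the closed ball of radius $r$ about the origin, $|S|$ for the volume of $S$, and $S^\circ$ for its polar. For differentiable $J$, let $D_J(x,y)=J(x)-J(y)-\langle\nabla J(y),x-y\rangle$. Then
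$$D_J(x,z)=D_J(x,y)+D_J(y,z)+\langle\nabla J(y)-\nabla J(z),x-y\rangle.\tag{2.1}$$

A *modulus* is a continuous nondecreasing function $\omega$ on $[0,\infty)$ such that $\omega(0)=0$, $\omega(t)/t$ is nonincreasing, and $\omega(t)=t$ for $t\ge1$. It is subadditive, and it satisfies $\omega(t)\ge t$ and $\omega(at)\le a\omega(t)$ for $a\ge1$. A map $T$ *has modulus* $C\omega$ if $\|T(x)-T(y)\|\le C\omega(\|x-y\|)$.

Suppose $V\ge0$ is differentiable and $D_V(x+u,x)\le Mt\omega(t)$ whenever $\|u\|=t$. Taking $u$ opposite to $\nabla V(x)$ in $V(x+u)\ge0$ gives
$$t\|\nabla V(x)\|\le V(x)+Mt\omega(t).\tag{2.2}$$

The next lemma is essentially in [5]. We include the proof for our class of moduli.

**Lemma 2.1.** *Let points $z_i$, values $a_i$ and slopes $p_i$ satisfy*
$$t\|p_i-p_j\|\le a_i-a_j-\langle p_j,z_i-z_j\rangle+Mt\omega(t)\qquad\text{for all }i,j\text{ and }t\ge0.$$
*Then there is a convex $C^1$ function $J$ on $\mathbb R^n$ with $J(z_i)=a_i$ and $\nabla J(z_i)=p_i$, whose gradient has modulus $CM\omega$. Here $C$ is an absolute constant.*

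*Proof.* Let $A_i(x)=a_i+\langle p_i,x-z_i\rangle$ and $\Omega(x)=2M\int_0^{\|x\|}\omega$, so that $\Omega(x)\ge M\|x\|\omega(\|x\|)$. The hypothesis gives $A_j\le A_i+\Omega(\cdot-z_i)$ for all $i,j$. Let $J$ be the convex envelope of $\inf_i[A_i+\Omega(\cdot-z_i)]$. Then $A_i\le J\le A_i+\Omega(\cdot-z_i)$, so $J$ has the required values and gradients.

The map $\nabla\Omega(x)=2M\omega(\|x\|)x/\|x\|$ has modulus $10M\omega$. Hence
$$\Omega(x+u)+\Omega(x-u)-2\Omega(x)\le20M\|u\|\omega(\|u\|).$$
This inequality is preserved by translations, addition of affine functions, infima and convex envelopes. So $J$ is differentiable and $D_J(x+u,x)\le20M\|u\|\omega(\|u\|)$. Now apply (2.2) to $V=D_J(\cdot,y)$ with $t=\|x-y\|$. ∎

## 3 DCA with Extrapolation on Convex Problems

### 3.1 Algorithm description

Fix $\delta\in(0,1)$ and let $h$ be differentiable.

**Algorithm 1 (DCAe [14]).** Start from $x^{-1}=x^0$. For $k=0,1,\dots$:

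1. Set $y^k=x^k+\beta_k(x^k-x^{k-1})$, with $\beta_k\ge0$ such that
$$(L+l)D_\phi(x^k,y^k)\le\delta L\,D_\phi(x^{k-1},x^k).\tag{3.1}$$
2. Let $x^{k+1}$ minimize $G(x)-\langle L\nabla\phi(y^k)-\nabla f(y^k)+\nabla h(x^k),x\rangle$.

The choice $\beta_k=0$ is DCA. The line search of [14] first tries $\beta_k=1-1/\mu_k$, where $\mu_0=1$ and $\mu_k=\frac12\bigl(1+\sqrt{1+4\mu_{k-1}^2}\bigr)$. It then multiplies $\beta_k$ by a fixed $\eta\in(0,1)$ until (3.1) holds.

### 3.2 Convergence Analysis

**Assumption 2.**

- (a) $F$ is convex, $F(x^0)-F^*\le1$, and $\{F\le F(x^0)\}\subset B_2$.
- (b) $h$ is differentiable, and $\nabla\phi$ and $\nabla h$ have modulus $\omega$ on $B_5$.

The numerical bounds are a normalization. DCAe is invariant under rescaling $x$ and under multiplying $f,g,h,\phi$ by a common positive factor. After these operations, any convex problem with differentiable $h$, $x^0\in\operatorname{dom}F$ and a nonempty bounded solution set satisfies Assumption 2 for some $\omega$.

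Unless stated otherwise, constants $C$ in this section depend only on $L,l,\delta$.

#### 3.2.1 A bound in every dimension

Put $\Delta_k=D_\phi(x^{k-1},x^k)$, $M=L+l+1$, and
$$E_k=F(x^k)-F^*+\delta L\Delta_k,\qquad e_k=E_k-E_{k+1},$$
$$U_k=D_{L\phi-f}(\cdot,y^k)+D_h(\cdot,x^k),\qquad w^{k+1}=-\nabla U_k(x^{k+1}).$$
The function $U_k$ is nonnegative and differs from $H$ by an affine function. Part b) below is the descent inequality of [14] with one more term retained.

**Lemma 3.1.** *Under Assumptions 1 and 2, the following hold for all $k\ge0$.*

a) *$F(x)+U_k(x)\ge F(x^{k+1})+U_k(x^{k+1})+LD_\phi(x,x^{k+1})$ for all $x$.*

b) *$e_k\ge U_k(x^{k+1})+(1-\delta)L\Delta_{k+1}$.*

c) *$w^{k+1}\in\partial F(x^{k+1})$ and $E_{k+1}\le4\|w^{k+1}\|+\frac{\delta}{1-\delta}e_k$.*

d) *$t\|w^{k+1}\|\le e_k+Mt\omega(t)$ for $0<t\le1$.*

*Proof.* a) The point $x^{k+1}$ minimizes $F+U_k$, which is $L\phi$ plus a convex function.

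b) Take $x=x^k$ in a), and use $U_k(x^k)\le(L+l)D_\phi(x^k,y^k)\le\delta L\Delta_k$. In particular $E_k\le E_0\le1$, and all iterates lie in $B_2$.

c) The inclusion is the optimality condition for $F+U_k$. It gives $F(x^{k+1})-F^*\le4\|w^{k+1}\|$, and b) bounds $\Delta_{k+1}$.

d) Since $D_H\le(L+l)D_\phi+D_h$, we have
$$D_H(x+u,x)\le M\|u\|\omega(\|u\|)\qquad(x,\,x+u\in B_5).\tag{3.2}$$
Apply (2.2) to $U_k$ and use b). ∎

**Theorem 3.2.** *Let Assumptions 1 and 2 hold, and let $N\ge1$.*

a) *DCA satisfies $F(x^N)-F^*\le16M/N$ (see [8, 11]).*

b) *Every run of DCAe satisfies $F(x^N)-F^*\le C\omega(1/N)$.*

*Proof.* a) Here $w^{k+1}=\nabla H(x^k)-\nabla H(x^{k+1})$. For a minimizer $x^*$, (2.1) gives
$$F(x^{k+1})-F^*\le D_H(x^*,x^k)-D_H(x^*,x^{k+1}).$$
Sum over $k$, and use (3.2) and the monotonicity of $F(x^k)$.

b) By Lemma 3.1 c) and d), there is $C_0\ge1$ with $tE_{k+1}\le C_0(e_k+t\omega(t))$ for $0<t\le1$. For $k\ge k_0:=\lceil2C_0\rceil$, the choice $t=2C_0/k$ gives
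$$(k+2)E_{k+1}\le kE_k+4C_0^2\,\omega(1/k).$$
Multiply by $k+1$ and sum over $k_0\le k<N$. Since $(k+1)\omega(1/k)\le2N\omega(1/N)$, we get
$$N(N+1)E_N\le k_0(k_0+1)+8C_0^2N^2\omega(1/N).$$
This also holds for $N\le k_0$. The claim follows from $\omega(1/N)\ge1/N$. ∎

#### 3.2.2 A better bound in the plane

A step with large $\|w^{k+1}\|$ and small $e_k$ can occur only where $H$ bends sharply. The next lemma counts such places.

**Lemma 3.3.** *Let $\Psi$ be differentiable and $1$-strongly convex on $\mathbb R^n$, with $\operatorname{diam}\nabla\Psi(B_4)\le M'$. Let $0<D\le1$, $\gamma>0$ and $z_1,\dots,z_m\in B_2$. Suppose that functions $V_i\ge0$, each differing from $\Psi$ by an affine function, satisfy*
$$V_i(z_i)\le D,\qquad\|\nabla V_i(z_i)\|\ge\gamma,\qquad V_i(z_j)>9D\quad(i<j).$$
*Then $m\le C\gamma^{-1}D^{-(n-1)/2}$, where $C$ depends only on $n$ and $M'$.*

*Proof.* Define the convex bodies
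$$T_i=\{u:D_\Psi(z_i+u,z_i)\le D\},\qquad S_i=T_i\cap(-T_i),\qquad X_i=z_i+\tfrac12S_i\subset B_3.$$

*Step 1: the $X_i$ are disjoint.* Let $V\ge0$ differ from $\Psi$ by an affine function, and let $u\in S_i$. Then
$$V(z_i+u)\le2V(z_i)+2D,\qquad V(z_i)\le2V(z_i+u/2)+D.\tag{3.3}$$
The first inequality follows from $V(z_i+u)+V(z_i-u)\le2V(z_i)+2D$. The second follows from $0\le V(z_i)+\langle\nabla V(z_i),u\rangle+D$ and convexity. If $x\in X_i\cap X_j$ with $i<j$, then (3.3) gives $V_i(x)\le4D$ and $V_i(z_j)\le9D$, a contradiction.

*Step 2: $\sum|X_i|\le CD/\gamma^2$.* Put $p=\nabla V_i(z_i)$. For all $u$ we have $D_\Psi(z_i+u,z_i)\ge-D-\langle p,u\rangle$, so $|\langle p,u\rangle|\le2D$ on $S_i$.

Choose a signed coordinate vector $e$ with $-\langle p,e\rangle\ge\gamma/\sqrt n$, and let $a=4\sqrt nD/\gamma$. For $x\in X_i$, the function $D_\Psi(\cdot,z_i)$ is at least $2D$ at $x+ae$, at least $0$ at $x-ae$, and at most $D/2$ at $x$. Hence
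$$\Psi(x+ae)+\Psi(x-ae)-2\Psi(x)\ge D\qquad(x\in X_i).$$
The left side is nonnegative everywhere. If $a\le1$, its integral along any chord of $B_3$ parallel to $e$ is at most $M'a^2$. Summing over the coordinate directions gives $\sum|X_i|\le Ca^2/D$. For $a>1$ this bound is trivial.

*Step 3: $\sum|S_i^\circ|\le CD^{-n}$.* For $q\in\mathbb R^n$, let $V^q$ be $\Psi-\langle q,\cdot\rangle$ minus its minimum. By convexity, each $p\in DT_i^\circ$ satisfies
$$\langle p,u\rangle\le D+D_\Psi(z_i+u,z_i)\qquad\text{for all }u.$$
So $V^q(z_i)\le D$ for all $q\in P_i:=\nabla\Psi(z_i)+DT_i^\circ$. Taking $\|u\|=1$ also shows that all $P_i$ lie in one ball of radius $2M'+1$.

A convex body $K$ contains a translate of $(K-K)/(n+1)$, and $S_i^\circ\subset T_i^\circ-T_i^\circ$. Hence $P_i\supset c_i+\frac D{n+1}S_i^\circ$ for some $c_i$. Put $Y_i=c_i+\frac D{2(n+1)}S_i^\circ$.

Let $q\in Y_i$ and $K_q=\{V^q\le4D\}$. By (3.3), $X_i\subset K_q$. For $x\in K_q$ and $p\in\frac D{2(n+1)}S_i^\circ$ we have $q+p\in P_i$, and therefore
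$$\langle p,x-z_i\rangle=V^q(x)-V^q(z_i)-V^{q+p}(x)+V^{q+p}(z_i)\le5D.$$
Thus $K_q\subset z_i+10(n+1)S_i$, and $|K_q|\le(20(n+1))^n|X_i|$. By Step 1, each $q$ lies in at most $(20(n+1))^n$ of the sets $Y_i$. So $\sum|Y_i|\le C$, as required.

Finally, John's theorem bounds $|S_i||S_i^\circ|$ below by a positive constant depending only on $n$. By Cauchy–Schwarz,
$$m^2\le C\sum|X_i|\sum|S_i^\circ|\le C\gamma^{-2}D^{1-n}.\qquad∎$$

**Theorem 3.4.** *Let $n=2$ and let Assumptions 1 and 2 hold. Every run of DCAe satisfies $F(x^N)-F^*\le C\omega(t_N)$.*

*Proof.* Let $\Psi=H+\frac12\|\cdot\|^2$. By (2.2) and (3.2), $\operatorname{diam}\nabla\Psi(B_4)\le C$. For $j<k$, Lemma 3.1 a) and b) give
$$U_j(x^{k+1})\ge F(x^{j+1})-F(x^{k+1})\ge\sum_{j<i\le k}e_i-\frac\delta{1-\delta}e_j.\tag{3.4}$$

Fix $t\in(0,1]$ and put $\gamma=2M\omega(t)$. Call $k$ *steep* if $\|w^{k+1}\|\ge\gamma$. A steep index has $t\omega(t)\le e_k\le1$, by Lemma 3.1 d).

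Fix an integer $r>18+2\delta/(1-\delta)$. For $D\in\{1,\frac12,\frac14,\dots\}$, list the steep indices with $D/2<e_k\le D$ and keep every $r$-th one. By (3.4), Lemma 3.3 applies to the corresponding points $x^{k+1}$ and functions $U_k+\frac12\|\cdot-x^{k+1}\|^2$. So the list has at most $C\gamma^{-1}D^{-1/2}$ entries. Summing over $D\ge t\omega(t)$, there are at most $C/\sqrt{t\omega(t)^3}$ steep indices.

At most $1/\omega(t)\le1/\sqrt{t\omega(t)^3}$ indices have $e_k\ge\omega(t)$. Hence there is $C_1\ge1$ such that, if $N\sqrt{t\omega(t)^3}>C_1$, some $k<N$ is of neither kind. Lemma 3.1 c) then gives $E_N\le E_{k+1}\le C\omega(t)$.

If $t_N\ge1/(2N)$, the claim follows from Theorem 3.2. Otherwise $\sqrt{t_N\omega(t_N)^3}>1/(2N)$, and we take $t=4C_1^2t_N$. If this $t$ exceeds $1$, then $E_N\le1\le4C_1^2\omega(t_N)$ directly. ∎

#### 3.2.3 Extrapolating the gradient of the kernel

For comparison, the rate of DCA survives if one extrapolates $\nabla\phi(x^k)$ in place of $x^k$. The proof is the standard argument of Alvarez and Attouch [2].

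**Proposition 3.5.** *Let Assumption 1 hold with $f$ convex and $h=0$, and let $x^*$ minimize $F$. In Algorithm 1, define $y^k$ instead by*
$$\nabla\phi(y^k)=\nabla\phi(x^k)+\beta_k\bigl(\nabla\phi(x^k)-\nabla\phi(x^{k-1})\bigr),$$
*where $0\le\beta_k\le\bar\beta<1$ satisfies (3.1) and $\beta_kD_\phi(x^k,x^{k-1})\le\Delta_k$. Then*
$$F(x^N)-F^*\le\frac1N\Bigl(LD_\phi(x^*,x^0)+\frac{3(F(x^0)-F^*)}{(1-\delta)(1-\bar\beta)}\Bigr).$$

*Proof.* Parts a) and b) of Lemma 3.1 hold for any $y^k$ satisfying (3.1). So $E_k$ is nonincreasing and $\Sigma:=\sum\Delta_k\le E_0/((1-\delta)L)$. Put $a_k=D_\phi(x^*,x^k)$. By (2.1),
$$D_\phi(x^*,y^k)=a_k+D_\phi(x^k,y^k)+\beta_k\bigl(a_k-a_{k-1}+D_\phi(x^k,x^{k-1})\bigr).$$
Since $U_k\le LD_\phi(\cdot,y^k)$, part a) at $x^*$ yields
$$(F(x^{k+1})-F^*)/L+a_{k+1}-a_k\le\bar\beta(a_k-a_{k-1})_++2\Delta_k.$$
This gives first $\sum(a_{k+1}-a_k)_+\le2\Sigma/(1-\bar\beta)$, and then $NE_N\le\sum_{k=1}^NE_k\le La_0+3L\Sigma/(1-\bar\beta)$. ∎

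## 4 Worst-Case Instances

Fix $0<\beta_-\le\beta_+<1$ and **any** sequence $\beta_k\in[\beta_-,\beta_+]$, $k\ge1$. Constants may now also depend on $\beta_\pm$. We call a run *tight* if it uses these parameters and (3.1) holds with equality at every step considered.

By (2.1), $D_\phi(x,x+\beta v)$ is strictly increasing in $\beta\ge0$ when $v\ne0$. So in a tight run with nonzero steps, $\beta_k$ is the largest admissible parameter. If we prescribe $\beta_k=\eta(1-1/\mu_k)\in[\eta/3,\eta]$, the line search of [14] rejects its first trial and accepts the second. The results below therefore cover constant parameters, the largest admissible parameter, and this line search.

### 4.1 A kernel for a prescribed path

Let $F$ be proper, lower semicontinuous, convex and bounded below. Let $x^0,x^1,\dots$ be a finite or infinite sequence, with $w^k\in\partial F(x^k)$ and $v^k:=x^k-x^{k-1}\ne0$ for $k\ge1$. Set $v^0=v^1$ and $d_k=\|v^k\|$. Consider the following conditions, for all $0\le j<k$.

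- **(T1)** $\|v^k-v^{k-1}\|\le\varepsilon d_k$ and $\|w^k-w^j\|\le\varepsilon\|x^k-x^j\|$.
- **(T2)** $|F(x^{k-1})-F(x^k)-\sigma d_k^2|\le\varepsilon d_k^2$.
- **(T3)** $\|x^k-x^j\|^2\ge c\sum_{j<i\le k}d_i^2$.
- **(T4)** $t\|w^k\|\le A(d_k^2+t\omega(t))$ for all $t>0$.

These allow $d_k$ to be far smaller than $\|w^k\|$, in which case the path runs almost along a level set of $F$.

**Theorem 4.1.** *For each $c\in(0,1]$ there are $\sigma,\varepsilon\in(0,1)$, and for each $A\ge1$ there is $\alpha\in(0,1]$, with the following property. If (T1)–(T4) hold for some modulus $\omega$, then there is a strongly convex kernel $\phi$, whose gradient has modulus $\omega$ on $\mathbb R^n$, such that $(x^k)$ is a tight run of DCAe for $f=h=0$ and $g=\alpha F$.*

*Proof.* Put
$$\kappa=\frac{\delta L}{L+l},\qquad\theta=\frac{1+\beta_+}2,\qquad b=\frac{\theta\sigma}{1-\kappa}.$$
Fix $\sigma\le c/8$ so small that $(1-\sigma)\beta_->b$. We will take $\varepsilon\le\sigma$.

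Convexity gives $\langle w^{k-1},v^k\rangle\le F(x^k)-F(x^{k-1})\le\langle w^k,v^k\rangle$. So (T1) and (T2) imply
$$|\langle w^k,v^k\rangle+\sigma d_k^2|\le2\varepsilon d_k^2\qquad(k\ge1).\tag{4.1}$$

*Step 1: the data.* Let $\beta_0=0$ and $y^k=x^k+\beta_kv^k$. The *nodes of index* $k\ge1$ are $y^{k-1}$ and $x^k$. We assign to each node $P$ a value $\frac12\|P\|^2+a(P)$ and a slope $P+p(P)$. The Bregman distance of these data is
$$D(P,Q)=\tfrac12\|P-Q\|^2+a(P)-a(Q)-\langle p(Q),P-Q\rangle.\tag{4.2}$$
Set
$$a(x^k)=-\frac{b\kappa^{k+1}}{1-\kappa}d_k^2\quad(k\ge0),\qquad p(x^k)=(b-\tfrac12)v^k\quad(k\ge1).$$
Define $p(y^k)$ for $k\ge0$ by the first equation below, and $a(y^k)$ for $k\ge1$ by the second:
$$y^k+p(y^k)=x^{k+1}+p(x^{k+1})+w^{k+1},\qquad D(x^k,y^k)=\kappa D(x^{k-1},x^k).\tag{4.3}$$
The node $y^0=x^0$ has $a(y^0)=a(x^0)$. The two equations will become the update rule and the equality in (3.1).

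We claim that, for a constant $\rho\in(0,1)$, any two different nodes $P,Q$ of indices $j,k$ satisfy
$$D(P,Q)\ge\rho\bigl(\|P-Q\|^2+d_j^2+d_k^2\bigr).\tag{4.4}$$

*Step 2: distant indices.* By (T1) and (4.1), a node $P$ of index $j$ satisfies
$$\|P-x^j\|\le3d_j,\qquad|a(P)|+|\langle w^j,P-x^j\rangle|\le Cd_j^2.$$
Moreover, $p(P)$ is within $Cd_j$ of either $0$ or $w^j$. Here $C$ does not depend on $\varepsilon$.

Let $R=\|x^j-x^k\|$ and $d=\max\{d_j,d_k\}$. By convexity, (T2) and (T3),
$$\langle w^k,x^j-x^k\rangle\le F(x^j)-F(x^k)\le2\sigma R^2/c\le R^2/4.$$
For $j>k$ this holds because $F(x^j)\le F(x^k)$. Also $|\langle w^k-w^j,P-x^j\rangle|\le3Rd$ by (T1). Inserting these bounds in (4.2) gives
$$D(P,Q)\ge R^2/4-Cd(R+d).$$
If $|j-k|>J$ and $\varepsilon$ is small in terms of $J$, then (T1) and (T3) give $R^2\ge cJd^2/2$. Fix $J$ so large that this forces $R\ge d$ and $D(P,Q)\ge R^2/8$. This proves (4.4) for $|j-k|>J$.

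*Step 3: nearby indices.* First evaluate the same formulas in the one-dimensional model $x^k=k$, $v^k=1$, $w^k=-\sigma$. The nodes are ordered as $y^0<x^1<y^1<x^2<\cdots$. The slope increases by $\sigma$ from $y^k$ to $x^{k+1}$, and by $1-\sigma$ from $x^k$ to $y^k$ for $k\ge1$.

Formula (4.2) gives $D(x^{k-1},x^k)=b_k:=b(1-\kappa^k)$. Note that $b_{k+1}-\kappa b_k=\theta\sigma$. Using (4.3) and (2.1), we obtain
$$D(x^k,y^k)=\kappa b_k,\qquad D(y^k,x^k)=(1-\sigma)\beta_k-\kappa b_k\qquad(k\ge1),$$
$$D(x^{k+1},y^k)=(1-\theta)\sigma,\qquad D(y^k,x^{k+1})=(\theta-\beta_k)\sigma\qquad(k\ge0).$$
All four are bounded below by a constant $c_1>0$. Since the slopes increase, (2.1) extends this bound from consecutive nodes to all pairs of different nodes.

Now return to the actual data, with $|j-k|\le J$. The number $D(P,Q)$ is a linear combination, with bounded coefficients, of products $\langle v^i,v^{i'}\rangle$ and $\langle w^i,v^{i'}\rangle$ whose indices are within $J+1$ of $k$. By (T1) and (4.1), these products equal $d_k^2(1+O_J(\varepsilon))$ and $d_k^2(-\sigma+O_J(\varepsilon))$, respectively.

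So $D(P,Q)/d_k^2$ differs from its model value by $O_J(\varepsilon)$, and is at least $c_1/2$ for small $\varepsilon$. Since $\|P-Q\|+d_j=O_J(d_k)$, this completes the proof of (4.4).

*Step 4: extension.* Subtract the values and gradients of $\frac\rho2\|\cdot\|^2$ from the data. Then (4.4) still holds with $\rho/2$, and the slopes at $P$ and $Q$ differ by at most
$$C(\|P-Q\|+d_j+d_k)+\|w^j\|+\|w^k\|.$$
For $\xi\in(0,1)$ and $r,t>0$ we have
$$tr\le\xi r^2+t\omega(t)/\xi,\qquad t\|w^k\|\le A\xi d_k^2+At\omega(t)/\xi.$$
The first inequality uses $t\le\omega(t)$, and the second follows from (T4) at $t/\xi$. For a small fixed $\xi$, they verify the hypothesis of Lemma 2.1.

Adding back $\frac\rho2\|\cdot\|^2$, we obtain a $\rho$-strongly convex interpolant $\phi_0$ whose gradient has modulus $C'\omega$, with $C'$ depending on $c$ and $A$. Take $\alpha=\min\{1,L/C'\}$ and $\phi=\alpha\phi_0/L$. By (4.3),
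$$L\nabla\phi(y^k)-L\nabla\phi(x^{k+1})=\alpha w^{k+1}\in\partial g(x^{k+1}).$$
So $x^{k+1}$ is the unique solution of the subproblem, and (3.1) holds with equality. ∎

### 4.2 Two families of paths

We need long paths that satisfy (T3) and stay in a bounded set.

**Lemma 4.2.** *There are absolute constants $c_0\in(0,1]$ and $C$ with the following property. For $m\in\{2,3\}$ and $N\ge1$, there is a unit-speed curve $\Gamma:[0,N]\to\mathbb R^m$, with $4$-Lipschitz derivative, such that*
$$\|\Gamma(s)-\Gamma(s')\|^2\ge c_0\min\{|s-s'|,|s-s'|^2\}.$$
*It satisfies $\|\Gamma\|\le C\sqrt N$ if $m=3$, and $\|\Gamma\|\le C\sqrt N\log(N+1)$ if $m=2$.*

*Proof.* Let $a$ be the least integer with $2^{ma}\ge2N+1$. The discrete Hilbert curve [15] orders $\{0,\dots,2^a-1\}^m$ so that consecutive points are lattice neighbors and each dyadic cube is visited in consecutive times.

Stretch each coordinate axis, keeping $0$ fixed, so that the gap between $i-1$ and $i$ has length $2^{mj/2}$, where $2^j$ is the largest power of two dividing $i$. We obtain a simple polygon of length at least $2N$. It lies in a cube of side $\sum_{j<a}2^{a-j-1}2^{mj/2}$, which gives the stated size bounds.

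Let $P,Q$ be points of the polygon at distance $r>0$. Take the least $j\ge0$ with $2^{mj/2}>5r$. Call the convex hull of a stretched dyadic cube of side $2^j$ a *box*; if $j\ge a$, use the whole cube as the only box. In each coordinate, the boxes project onto intervals separated by gaps longer than $5r$.

The polygon consists of one arc in each box, together with straight edges between consecutive boxes, each crossing one gap. The arc in a box has length $0$ if $j=0$. Otherwise its length is at most
$$\sum_{i<j}2^{m(j-i)}2^{mi/2}\le2\cdot2^{mj}\le Cr^2.$$

If $P$ and $Q$ are each within arc length $2r$ of a box, the two boxes coincide. Otherwise one point, say $P$, lies on a connecting edge, more than $2r$ from both ends. Then $Q$ lies on a parallel edge crossing the same gap, and its other coordinates lie in the same intervals as those of $P$. The two edges join the same boxes, so they coincide. In both cases the arc between $P$ and $Q$ has length at most $4r+Cr^2$.

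Finally, round each corner by a quarter circle of radius $1/4$. This takes place in the disjoint open balls of radius $1/2$ about the corners, each of which meets the polygon in two radii. So distances and arc lengths change by bounded factors, and the length remains at least $N$. Let $\Gamma$ be the initial arc of length $N$. ∎

In the plane $\mathbb R^2=\mathbb C$ we use spirals
$$x^k=(1+r_k)e^{\mathrm is_k},\qquad s_k=\lambda_1+\dots+\lambda_k,\qquad\lambda_k>0,\quad r_{k-1}\ge r_k\ge0.$$
Suppose that, for a small parameter $\tau$ and uniformly in $k$,
$$r_k,\quad\lambda_k,\quad\lambda_{k+1}/\lambda_k-1,\quad(r_{k-1}-r_k)/\lambda_k\quad\text{are all }O(\tau).\tag{4.5}$$
Then $v^k=\lambda_k(\mathrm ie^{\mathrm is_k}+O(\tau))$. So $d_k=\lambda_k(1+O(\tau))$, and the first part of (T1) holds for small $\tau$.

If $s_k-s_j\le\pi$, then $\|x^k-x^j\|\ge\frac2\pi\sum_{j<i\le k}\lambda_i$. Hence (T3) holds with $c=1/4$ provided that
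$$(r_j-r_k)^2\ge\sum_{j<i\le k}\lambda_i^2\qquad\text{whenever }s_k-s_j>\pi.\tag{4.6}$$

In what follows, $c$ is fixed first, then $\sigma$ and $\varepsilon$ from Theorem 4.1, and $\tau$ last.

### 4.3 Matching lower bounds

**Theorem 4.3.** *There is $c_*>0$ such that, for every modulus $\omega$ and every $N\ge1$, some problem in $\mathbb R^n$ satisfying Assumptions 1 and 2 has a tight run of $N$ steps with:*

a) *$F(x^N)-F^*\ge c_*\omega(1/N)$, if $n\ge4$, or if $n=3$ and $\omega(1/N)\log^2(N+1)\le1$;*

b) *$F(x^N)-F^*\ge c_*\omega(t_N)$, if $n=2$.*

*Proof.* Let $t_*=1/N$ in a) and $t_*=t_N$ in b). Put
$$\gamma=\tau^2\omega(t_*),\qquad\lambda=\tau^3\sqrt{t_*\omega(t_*)}.$$
Then $\lambda/\gamma\le\tau$ and $N\lambda^2/\gamma\le\tau^4$.

In both constructions we will have $\|w^k\|=\gamma$ and $d_k\ge\lambda/2$. This gives (T4) with $A=4\tau^{-4}$, since $\gamma\le\omega(t)$ for $t\ge t_*$ and $t\gamma\le\tau^{-4}\lambda^2$ for $t\le t_*$. It remains to obtain (T1)–(T3), Assumption 2(a) and $F(x^N)-F^*\ge\gamma$, with $\tau$ independent of $\omega$ and $N$. Theorem 4.1 then gives the result, with constant $\alpha\tau^2$.

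a) Take $\Gamma$ from Lemma 4.2 with $m=\min\{3,n-1\}$, and regard it as a curve in $\mathbb R^{n-1}$. Let $F(x)=\gamma x_n$ on $B_2$ and $F=+\infty$ elsewhere. Set
$$x^k=\Bigl(\frac\lambda\tau\Gamma(\tau k),\ -\frac{\sigma\lambda^2}\gamma k\Bigr),\qquad w^k=(0,\dots,0,\gamma),\qquad0\le k\le N.$$
By the size bounds in Lemma 4.2, $\|x^k\|=O(\tau^2)$. So $x^k\in B_1$ and $\gamma\le F(x^k)-F^*\le3\gamma\le1$ for small $\tau$.

We have $v^k=\lambda(\Gamma'(\tau k),0)+O(\tau\lambda)$ and $F(x^{k-1})-F(x^k)=\sigma\lambda^2$. These give (T1) and (T2). Lemma 4.2 also gives $\|x^k-x^j\|^2\ge c_0\lambda^2(k-j)$, and hence (T3) with $c=c_0/2$.

b) Let $F(x)=\gamma\|x\|$. We use the spiral defined by
$$\lambda_k=\Lambda(s_{k-1}),\qquad\Lambda(s)=\lambda+2\sigma^{-2}\gamma^2(\sin2s)_+,\qquad r_k=\frac\sigma\gamma\sum_{k<i\le N}\lambda_i^2.$$
The short steps use up iterations, and the long steps separate successive turns.

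The function $\Lambda$ is $O(\gamma^2)$-Lipschitz, so $\Lambda=\lambda_k(1+O(\tau))$ on $[s_{k-1},s_k]$. Therefore
$$\sum_{j<i\le k}\lambda_i^2=(1+O(\tau))\int_{s_j}^{s_k}\Lambda.$$
When $s_k-s_j>\pi$, this is at least $\gamma^2/\sigma^2$, which proves (4.6).

Each period of $\Lambda$ contains an interval of length $\pi/2$ on which $\Lambda=\lambda$. Crossing it takes at least $1/\lambda$ steps, so $s_N=O(N\lambda+1)$. By (1.2), $N\lambda\gamma\le\tau^5$. Consequently
$$r_0=O\bigl((N\lambda+1)(\lambda/\gamma+\gamma)\bigr)=O(\tau).$$
Also $(r_{k-1}-r_k)/\lambda_k=\sigma\lambda_k/\gamma=O(\tau)$. So (4.5) holds.

The gradient of $F$ is $\gamma$-Lipschitz on $\{\|x\|\ge1\}$, which completes (T1). The identity $F(x^{k-1})-F(x^k)=\sigma\lambda_k^2$ gives (T2). Finally, $\|x^0\|\le2$, $F(x^0)\le2\gamma\le1$ and $F(x^N)-F^*=\gamma$. ∎

### 4.4 Nonconvergence and arbitrarily slow convergence

The instances above depend on $N$. Those of the next theorem do not.

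**Theorem 4.4.** *Let $n=2$ and $f=h=0$.*

a) *Suppose $\omega(t)/t\to\infty$ as $t\to0$. There are a convex $C^1$ objective with solution set $B_1$, and a strongly convex kernel whose gradient has modulus $\omega$, for which a bounded tight run has the whole unit circle as its set of limit points. If $\omega(t)=t^\nu$ on $[0,1]$ with $\nu<1$, the objective can be a multiple of $\operatorname{dist}(x,B_1)^p$, for any $p\ge1+2/(1-\nu)$.*

b) *Let $F(x)=\operatorname{dist}(x,B_1)^2$. For every positive sequence $\epsilon_k\to0$, there are a strongly convex $C^1$ kernel and a tight run with $F(x^k)/\epsilon_k\to\infty$.*

In both cases DCA, with the same kernel and starting point, is the Bregman proximal point method. It converges to a minimizer with error $O(1/k)$ [8].

*Proof.* a) Choose a continuous nondecreasing function $\zeta$ on $[0,\infty)$ that, for small $r>0$, is $O(r)$-Lipschitz on $[0,r]$ and satisfies
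$$0<\zeta(r)\le r^2,\qquad\zeta(r)\le r^2\omega(\zeta(r)).$$
For example, let $\bar\zeta(r)$ be the largest $t\le r^2$ with $t\le r^2\omega(t)$. This function is positive and nondecreasing, and $\zeta(r)=\int_0^r\bar\zeta$ works. In the Hölder case, $\zeta(r)=r^{p-1}$ works.

Let $F(x)=\int_0^{(\|x\|-1)_+}\zeta$, and use the spiral
$$r_0=\tau,\qquad\lambda_k=r_{k-1}\zeta(r_{k-1}),\qquad r_k=(1-\sigma\lambda_k)r_{k-1}.$$
Since $r_{k-1}-r_k\le\tau^2\zeta(r_{k-1})$, we have $\zeta(r_k)=(1+O(\tau))\zeta(r_{k-1})$. This gives (4.5) and
$$F(x^{k-1})-F(x^k)=(1+O(\tau))\sigma\lambda_k^2.$$
The gradient of $F$ is $O(\tau)$-Lipschitz on $B_{1+\tau}$. So (T1) and (T2) hold.

If $s_k-s_j>\pi$, then $r_j-r_k\ge(1-e^{-\sigma\pi})r_j$. On the other hand,
$$\sum_{i>j}\lambda_i^2\le\zeta(r_j)\sum_{i>j}\lambda_ir_{i-1}\le r_j^3/\sigma.$$
This proves (4.6) for small $\tau$.

For (T4), write $r=r_{k-1}$ and note that $\|w^k\|\le\zeta(r)$. If $t\le r^2\zeta(r)$, then $t\zeta(r)\le\lambda_k^2$. Otherwise $\omega(t)\ge r^2\omega(\zeta(r))\ge\zeta(r)$. So Theorem 4.1 applies.

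The recursion forces $r_k\to0$. Hence $\sum\lambda_k=\infty$ and $\lambda_k\to0$, and the limit points are exactly the unit circle.

b) By scaling, we may take $F=\frac\tau2\operatorname{dist}(\cdot,B_1)^2$, whose gradient is $\tau$-Lipschitz. Choose $1=k_0<k_1<\cdots$ such that $\epsilon_k\le5^{-i}$ for $k\ge k_i$ and $i\ge1$. Put $u_k=(1-\tau)^{\min_i|k-k_i|}$, and use the spiral
$$r_0=\tau^3,\qquad\lambda_k=\tau^2u_kr_{k-1},\qquad r_k=(1-\sigma\tau^3u_k^2)r_{k-1}.$$
Conditions (4.5), (T1) and (T2) follow by substitution.

Over each block $k_i\le k<k_{i+1}$ we have $1\le\sum u_k^2\le\sum u_k\le2/\tau$. So in that block
$$2^{-i-1}r_0\le r_k\le r_{k-1}\le(1-\sigma\tau^3)^ir_0.\tag{4.7}$$
It follows that $\sum\lambda_k\le2\tau/\sigma<\pi$, and (4.6) is vacuous.

The function $t\mapsto\sup_k(\|w^k\|-d_k^2/t)_+$ is nondecreasing and at most $1$. It tends to $0$ as $t\to0$, because $w^k\to0$. The maximum of $t$ and its least concave majorant is thus a modulus for which (T4) holds with $A=1$. Theorem 4.1 applies. By (4.7), $F(x^k)/\epsilon_k$ is at least a fixed positive multiple of $(5/4)^i$ on block $i\ge1$. ∎

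## 5 Conclusions

The test (3.1) guarantees descent of a potential, but it does not preserve the rate of DCA on convex problems. We determined the resulting worst-case order for every modulus of continuity in dimension two and in dimensions at least four. For Hölder moduli we determined it in every dimension $n\ge2$. No fixed positive extrapolation parameter is small enough to avoid the loss. When $f$ is convex and $h=0$, extrapolating $\nabla\phi(x^k)$ does avoid it.

As in [9], the hard kernels are built for the purpose, so our results do not say that a particular kernel, such as the quartic one in [14], behaves badly. The exact order in dimension three remains open for moduli that decay more slowly than $\log^{-2}(1/t)$.
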